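# Improved and Locally Minimax Double-Kernel Quantile Regression Under Curvature Constraints

Claude

*Autonomous unpublished manuscript*

We study the mean squared error of double-kernel estimators of a conditional quantile, for a scalar covariate, a fixed quantile level, and compactly supported kernels. In the estimator of Yu and Jones, smoothing the response leaves the leading variance unchanged. We show that smoothing the discarded detail over a wider covariate window strictly lowers the leading mean squared error, at interior and boundary points. This holds for bandwidths of the usual order when the curvature of the conditional distribution function in the covariate is continuously differentiable in the response. We then let the curvature range over a known closed convex symmetric set that satisfies an envelope condition. We characterize the exact local asymptotic minimax risk among all estimators and show how to attain it. We also give a necessary and sufficient condition for classical smoothing to be the best linear method. In an infinite-dimensional example, the new maximal risk is at most .611 times the classical one at the 3rd and 97th centiles, and the ratio tends to zero in the tails.

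KEY WORDS: Boundary behavior; Conditional quantile; Kernel estimator; Local linear regression; Minimax constant; Mixed smoothness.

## 1. INTRODUCTION

The conditional quantiles $q_p(x)$, $0<p<1$, describe how the whole distribution $F(y|x)$ of a response $Y$ changes with a covariate $X$. In applications such as medical reference charts the outer quantiles matter most, and they are the hardest to estimate. It is natural to ask how much is gained by using the smoothness of $F$ in $y$ as well as in $x$.

Yu and Jones (1998) studied an estimator $\tilde q$ that smooths in both directions. It inverts a local linear estimate of $F(y|x)$ that uses a kernel $K$ and bandwidth $h$ for $X$, and a kernel $W$ and bandwidth $h_2\to0$ for $Y$. At an interior point their Theorem 1 gives the mean squared error (MSE) as

$$\operatorname{MSE}(\tilde q)\simeq\frac{\{\mu_2(K)h^2F^{20}+\mu_2(W)h_2^2F^{02}\}^2}{4f^2}+\frac{\int K^2}{nhgf^2}\{p(1-p)-h_2f\alpha(W)\},\tag{1}$$

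and their Theorem 2 is the boundary version. Here $g$ is the design density, and $f$ is the conditional density at the quantile. The symbol $F^{ij}$ denotes the derivative of $F$ of order $i$ in $x$ and $j$ in $y$. Also, $\mu_2(K)=\int t^2K$ and $\alpha(W)=\int\Omega(1-\Omega)$, where $\Omega$ is the distribution function of $W$. The variance saved in (1) is a vanishing fraction of the total.

Later work has refined this picture. Hall, Wolff, and Yao (1999) and Cai and Wang (2008) obtained monotone distribution estimates with the same leading interior variance. Hansen (2004) and, for linear models, Fernandes, Guerre, and Horta (2021) studied second-order gains from smoothing the response. Su and Ullah (2008) and Veraverbeke, Gijbels, and Omelka (2014) reduced bias through a preliminary fit. For check function estimators, Fan, Hu, and Truong (1994) gave the counterpart of (1), Guerre and Sabbah (2012) gave uniform expansions, and Mammen, Van Keilegom, and Yu (2019) expanded conditional moments.

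The closest work is the "outrigger" estimator of Young, Shah, and Samworth (2026). It lowers the leading variance in mean regression by combining an estimated conditional score with a wider window, and it is minimax up to a constant factor. Those authors also discuss quantile regression as an extension. Our correction shares their use of a wider window with weights that sum to zero. It needs no score estimate, it lets the shape of the distribution bend at the same order as the location, and it leads to an exact constant.

This article has two parallel parts. Section 2 proves the leading terms of (1) for the actual MSE of the estimator truncated at $\pm n$, along arbitrary sequences of distributions satisfying our conditions. It then gives an explicit estimator for which the variance saving in (1) occurs with a *fixed* bandwidth in place of $h_2$. This requires $nh^5=O(1)$, a response-smoothing bias no larger than the noise, and a little smoothness of $F^{20}$ in $y$. Section 3 finds the local minimax risk when the curvature lies in a known convex set, and it decides exactly when the classical method is the best linear one. Section 4 shows that the gain can be arbitrarily large.

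Several ingredients are borrowed. Cole and Green (1992) smoothed different features of a conditional distribution by different amounts. Pairing fine resolution in one variable with coarse resolution in another goes back to Smolyak (1963). Our classes are function-valued versions of those of Sacks and Ylvisaker (1978) and J. Fan (1993). The hardest one-dimensional subproblem argument is due to Ibragimov and Khasminskii (1985) and Donoho and Liu (1991), and the separate treatment of maximal bias and variance follows Low (1995).

## 2. DOUBLE-KERNEL SMOOTHING WITH A CORRECTION

### 2.1 The Method

Let $(X_j,Y_j)$, $1\le j\le n$, be independent copies of $(X,Y)$, where $X$ has density $g$ on $[0,1]$. Fix $p\in(0,1)$. Either $x=x_0$ is a fixed interior point and $D=\mathbb R$, or $x=\kappa h$ with $\kappa\ge0$ fixed, $x_0=0$, and $D=[-\kappa,\infty)$. Write $q=q_p(x)$, $N=nh$, and $t_j=(X_j-x)/h$. Integrals in $t$ are over $D$ unless stated otherwise.

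A *profile* is a bounded measurable function $k$ on $D$ with bounded support and $\int tk=0$. We attach to it weights that depend only on the design and satisfy

$$\sum_jw_j=\int k,\qquad\sum_jw_jt_j=0.\tag{2}$$

The normalized local linear weights $w_j(\lambda)$, with kernel $K$ and bandwidth $\lambda h$, are attached to

$$K_\lambda(t)=\frac{(a_2-a_1t)K(t/\lambda)}{a_0a_2-a_1^2},\qquad a_i=\int t^iK(t/\lambda)\,dt.$$

For a general profile, take $w_j=\{k(t_j)+(u_0+u_1t_j)1(|t_j|\le1)\}/(N\hat g)$. Here $N\hat g$ is the number of $t_j$ in $[-1,1]$ divided by the length of $D\cap[-1,1]$, and $u_0,u_1$ solve (2). Linear combinations of such weights are also allowed.

The estimator $\tilde q$ replaces $1(Y_j\le y)$ by a smooth function and discards the difference. We instead keep such a difference and average it over a wider window. For fixed $b>0$ and $\lambda>1$, put

$$\hat F(y)=\sum_jw_j(1)\,\Omega\Big(\frac{y-Y_j}{h_2}\Big)+\sum_j\{w_j(\lambda)-w_j(1)\}\Big\{1(Y_j\le y)-\Omega\Big(\frac{y-Y_j}{b}\Big)\Big\}.\tag{3}$$

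The first sum is the Yu–Jones estimate. If $h_2=0$, it uses the indicators themselves. More generally, let

$$\hat F=G_0+\dots+G_m,\qquad G_l(y)=\sum_jw_{jl}\int1(Y_j\le y+s)\,\nu_l(ds).\tag{4}$$

The weights $w_{jl}$ have fixed profiles $k_l$, with $\int k_0=1$ and $\int k_l=0$ for $l\ge1$. The measure $\nu_0$ is the law of $h_2$ times a variable with density $W$, and $\nu_1,\dots,\nu_m$ are fixed finite signed measures.

Take any measurable choice between

$$q^-=\inf\{y:\hat F(y)\ge p\}\quad\text{and}\quad q^+=\sup\{y:\hat F(y)\le p\},$$

and truncate it to $[-n,n]$. This defines $\hat q$, and we put $\hat q=0$ if the weights do not exist. Every rule for choosing among solutions of $\hat F(y)=p$ is covered. The choice $q^-$ is nondecreasing in $p$, so quantiles taken in this way from one $\hat F$ do not cross. From now on, $\tilde q$ is the case $m=0$ with local linear weights.

### 2.2 Mean Squared Error

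The law of $(X,Y)$ may depend on $n$. This makes the conclusions uniform, and it excludes gains that are due only to pointwise superefficiency (Brown, Low, and Zhao 1997). The conditions are as follows:

1. $g(z_n)\to g_0>0$ whenever $z_n\to x_0$ in $[0,1]$.
2. $F(\cdot|x)$ converges uniformly to a continuous distribution function $F_0$ with $F_0(q_0)=p$. It has a density in a fixed neighborhood of $q_0$, and $f(y_n|x)\to f_*>0$ whenever $y_n\to q_0$.
3. There is a fixed, uniformly bounded, equicontinuous set $\mathcal C$ of functions of $y$ such that, for some function $a$ and all $y$ and $z$,
$$F(y|z)=F(y|x)+(z-x)a(y)+\tfrac12(z-x)^2c_z(y),\qquad c_z\in\mathcal C.$$
4. $h\to0$, $N/\log n\to\infty$, and $0\le h_2\to0$.
5. $K$ and $W$ are bounded symmetric densities that vanish outside $[-1,1]$.

A fixed law with continuous $F(\cdot|x_0)$ satisfies Conditions 1–3 if $F^{20}$ is bounded and continuous, and $g$ and $f$ are continuous and positive at the point concerned. No derivative of $g$ or $f$ and no moment of $Y$ is needed.

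Let $\Psi(y,y')=F_0(\min(y,y'))-F_0(y)F_0(y')$. In the next two formulas only, read $\nu_0$ as the unit mass at zero:

$$B_{nl}=\frac12\int t^2k_l(t)\int c_{x+ht}(q_0+s)\,\nu_l(ds)\,dt,$$

$$V_{ll'}=\frac{\int k_lk_{l'}}{g_0}\iint\Psi(q_0+s,q_0+s')\,\nu_l(ds)\,\nu_{l'}(ds').$$

Put $B_n=\sum_lB_{nl}$, $V=\sum_{l,l'}V_{ll'}$, and $\delta_n=h^2+N^{-1/2}$. The bias due to $h_2$ is measured by

$$S_n=\int F(q+h_2s|x)W(s)\,ds-p.$$

**Theorem 1.** Under Conditions 1–5, the estimator based on (4) satisfies

$$E\hat q-q=-\frac{S_n+h^2B_n}{f_*}+o(\delta_n+|S_n|),\qquad\operatorname{var}\hat q=\frac{V}{Nf_*^2}+o(\delta_n^2).$$

Consequently,

$$\operatorname{MSE}(\hat q)=f_*^{-2}\{(S_n+h^2B_n)^2+V/N\}+o(\delta_n^2+S_n^2).$$

To recover the earlier result, take $m=0$, $k_0=K_1$, and a fixed law as above with $F^{02}$ continuous. Then

$$B_n\to\tfrac12F^{20}\int t^2K_1,\qquad V=\frac{p(1-p)}{g_0}\int K_1^2,\qquad S_n=\tfrac12\mu_2(W)h_2^2F^{02}+o(h_2^2).$$

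These are the leading terms of both theorems of Yu and Jones, now for the estimator rather than its linear approximation. The term of order $h_2/N$ in (1) lies within their own remainder $o(h^4)$ when $nh^5$ is bounded away from zero. We do not study it for smaller $h$.

**Theorem 2.** Suppose that Conditions 1–5 hold, that $nh^5=O(1)$ and $S_n=O(N^{-1/2})$, and that

$$\sup_{c\in\mathcal C}|c(q_0+s)+c(q_0-s)-2c(q_0)|=o(s)\quad\text{as }s\downarrow0.\tag{5}$$

Let $\hat q$ be based on (3), and $\tilde q$ on its first sum. For each $\epsilon\in(0,1)$ there are $\lambda>1$ and $b_0>0$ such that, for every fixed $b\in(0,b_0)$,

$$\operatorname{MSE}(\hat q)\le\operatorname{MSE}(\tilde q)-(1-\epsilon)\frac{b\,\alpha(W)\int K_1^2}{Ng_0f_*}+o(N^{-1}).$$

In particular, $\limsup\operatorname{MSE}(\hat q)/\operatorname{MSE}(\tilde q)<1$. The constants $\lambda$ and $b_0$ depend on the sequence of laws only through $F_0$, $g_0$, $\mathcal C$, and the two $O(\cdot)$ bounds.

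For a fixed law, (5) holds if $F^{21}$ is continuous for $z\in[0,1]$ and $y$ near $q_0$. The condition on $S_n$ holds if $h_2=0$, or if $h_2=O(h)$ and $F^{02}$ is locally bounded. Under these assumptions, no choice of kernels or bandwidth constants protects $\tilde q$ from a first-order improvement.

### 2.3 Bandwidth Selection

Neither $b$ nor $\lambda$ needs to change with $n$. At an interior point of a fixed law with bounded continuous $F^{20}$, write $c=F^{20}(\cdot|x_0)$. For (3), $B_n$ tends to

$$B=\tfrac12\mu_2(K)\Big[c(q_0)+(\lambda^2-1)\Big\{c(q_0)-\int c(q_0+bs)W(s)\,ds\Big\}\Big].$$

If $h_2=0$ and $B\ne0$, the leading MSE is minimized by $h=\{V/(4B^2n)\}^{1/5}$. The formula for $B$ also explains Theorem 2. The wider window adds only $o(b)$ to the bias constant, whereas it removes a multiple of $b$ from the variance constant.

## 3. MINIMAX DOUBLE-KERNEL SMOOTHING

### 3.1 The Method

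We now ask how far such corrections can go. Take $h=n^{-1/5}$ and $h_2=0$. Bandwidth constants are absorbed in the profiles.

A *rule* $d$ consists of profiles $k_0,\dots,k_m$ as in (4), shifts $s_0=0,s_1,\dots,s_m$, and a Lipschitz function $\Phi$ on $\mathbb R^m$. Let $\nu_l$ be the unit mass at $s_l$, and obtain $\hat q_d$ as before from

$$\hat F(y)=G_0(y)+N^{-1/2}\Phi\{N^{1/2}G_1(y),\dots,N^{1/2}G_m(y)\}.\tag{6}$$

Call the rule *linear* if $\Phi$ is the sum of its arguments, so that (6) is (4). Call a linear rule *classical* if $m=0$. Classical rules include $\tilde q$ with $h_2=0$, as well as its versions with higher-order kernels in $x$.

Put $y_l=q_0+s_l$. Given a measurable map $t\mapsto c_t\in\mathcal C$, let $(U_0,\dots,U_m)$ be normal with

$$EU_l=\frac12\int t^2k_l(t)c_t(y_l)\,dt,\qquad\operatorname{cov}(U_l,U_{l'})=\frac{\Psi(y_l,y_{l'})}{g_0}\int k_lk_{l'}.$$

Define

$$\rho(d)=\sup_{(c_t)}E\{U_0+\Phi(U_1,\dots,U_m)\}^2.$$

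Let $R^*$, $R$, and $R_1$ be the infima of $\rho$ over all rules, linear rules, and classical rules, respectively. Thus $R^*\le R\le R_1$.

### 3.2 Mean Squared Error

Fix a design density $g$ that is continuous and positive at $x_0$, and add one condition:

6. $F_0$ has a bounded continuous density $f_0$, with $F_0(q_0)=p$ and $f_*=f_0(q_0)>0$. The set $\mathcal C$ is nonempty, convex, symmetric about zero, and closed under uniform convergence. Its members are absolutely continuous, vanish at $\pm\infty$, and satisfy $|c'|\le e$ for one bounded function $e$ with $0<\int e^2/f_0<\infty$, where $0/0=0$.

By the Cauchy–Schwarz inequality $e$ is integrable, so $\mathcal C$ is compact in the uniform norm.

Choose $\epsilon_n\to0$ with $n^{2/5}\epsilon_n\to\infty$. Let $\mathcal P_n=\mathcal P_n(F_0,g)$ contain the laws with design density $g$ that satisfy Condition 3 and

$$\sup_y|F(y|x)-F_0(y)|\le\epsilon_n,\qquad\sup_y|f(y|x)-f_0(y)|\le\epsilon_n.$$

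**Theorem 3.** Under Condition 6, at interior and boundary points,

$$\lim_{n\to\infty}n^{4/5}\inf_{\check q}\sup_{\mathcal P_n}\operatorname{MSE}(\check q)=\frac{R^*}{f_*^2}\tag{7}$$

and

$$\lim_{n\to\infty}n^{4/5}\inf_{\check q}\Big\{\sup_{\mathcal P_n}(E\check q-q)^2+\sup_{\mathcal P_n}\operatorname{var}\check q\Big\}=\frac{R}{f_*^2},\tag{8}$$

where the infima are over all estimators. A sequence of rules attains (7), and a sequence of linear rules attains (8). Moreover, $.8R\le R^*\le R$.

Thus the sum of squared bias and variance, the form in which (1) is written, has a sharp lower bound when each part is taken at its worst, and linear corrections attain it.

To compare with classical smoothing, put

$$\sigma=\max_{c\in\mathcal C}c(q_0),\qquad c^*(y)=\frac{\sigma\,\Psi(y,q_0)}{p(1-p)}.$$

A classical rule has

$$\rho=\Big(\frac\sigma2\int t^2|k_0|\Big)^2+\frac{p(1-p)}{g_0}\int k_0^2.$$

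At an interior point this is minimized by a scaled Epanechnikov kernel (see J. Fan 1993), which gives

$$R_1=\tfrac34\,15^{-1/5}\sigma^{2/5}\{p(1-p)/g_0\}^{4/5}.\tag{9}$$

**Theorem 4.** Suppose that Condition 6 holds and $\sigma>0$.

(a) For any kernels satisfying Condition 5, any $x$ bandwidth proportional to $n^{-1/5}$, and any $h_2\to0$,
$$\liminf n^{4/5}\sup_{\mathcal P_n}\operatorname{MSE}(\tilde q)\ge R_1/f_*^2.$$

(b) $R=R_1$ if and only if $c^*\in\mathcal C$.

The function $c^*$ has a corner at $q_0$. Hence $R^*\le R<R_1$ whenever all members of $\mathcal C$ are differentiable at $q_0$.

### 3.3 Selection of the Rule

The best rule depends on $F_0$ and $g$, but these need not be known.

**Theorem 5.** Let $\Theta$ be a set of pairs $(F_0,g)$ that is compact under uniform convergence of $F_0$, $f_0$, and $g$. Suppose that each $g$ is continuous with $g(x_0)>0$, and that each $F_0$ satisfies Condition 6 with the same $\mathcal C$. Then there is one sequence of estimators $\hat q$, depending only on $p$, $x$, $\mathcal C$, $\Theta$, and $(\epsilon_n)$, such that for every pair in $\Theta$,

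$$n^{4/5}\sup_{\mathcal P_n(F_0,g)}\operatorname{MSE}(\hat q)\to R^*(F_0,g)/f_0(q_0)^2.$$

All five theorems are proved in the Appendix.

## 4. SIZE OF THE GAIN

### 4.1 An Example

Take an interior point, any $F_0$ as in Condition 6, and $L>0$. Let

$$\mathcal C=\{\gamma\circ F_0:\ \gamma(0)=\gamma(1)=0,\ \gamma'\text{ is Lipschitz with constant }2L\}.$$

This set is infinite-dimensional and satisfies Condition 6 with $e=Lf_0$. Also $\sigma=Lp(1-p)$.

Choose $p=u_0<\dots<u_m=1$ and put $I_u=1\{F_0(Y)\le u\}/u$. Under $F_0$,

$$1(Y\le q_0)-p=\sum_{i=1}^mp(I_{u_{i-1}}-I_{u_i})\quad\text{almost surely}.$$

Because $EI_uI_{u'}=1/\max(u,u')$, the summands are uncorrelated, with variances $v_i=p^2(1/u_{i-1}-1/u_i)$. The function $\gamma(u)/u=\int_0^1\gamma'(us)\,ds$ is Lipschitz with constant $L$. Hence the curvature of the $i$th summand, $p\{\gamma(u_{i-1})/u_{i-1}-\gamma(u_i)/u_i\}$, is at most $\sigma_i=Lp(u_i-u_{i-1})$ in absolute value.

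Smooth the $i$th summand with the Epanechnikov profile of half-width $\lambda_i=\lambda(v_i/\sigma_i)^{1/3}$. This is a linear rule. With $\Gamma=\sum_i\sigma_i^{1/3}v_i^{2/3}$, it has

$$\rho\le\Big(\sum_i\frac{\sigma_i\lambda_i^2}{10}\Big)^2+\frac3{5g_0}\sum_i\frac{v_i}{\lambda_i}=\Big(\frac{\lambda^2\Gamma}{10}\Big)^2+\frac{3\Gamma}{5g_0\lambda}.$$

The minimum over $\lambda$ is $\frac34 15^{-1/5}g_0^{-4/5}\Gamma^{6/5}$. As the partition is refined,

$$\Gamma\to L^{1/3}p^{5/3}\int_p^1u^{-4/3}\,du=3L^{1/3}p^{4/3}(1-p^{1/3}).$$

Formula (9) has the same form with $\Gamma=L^{1/3}p(1-p)$. Therefore

$$\frac{R^*}{R_1}\le\frac{R}{R_1}\le\Big(\frac{3p^{1/3}}{1+p^{1/3}+p^{2/3}}\Big)^{6/5}.\tag{10}$$

By symmetry, $p$ may be replaced by $1-p$ on the right. The bound does not involve $F_0$, $g$, or $L$, and it tends to zero in either tail. Table 1 gives some values.

*Table 1. Upper Bounds From (10) on the Ratio of the New Maximal Risk to the Best Classical Maximal Risk*

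| $p$ | Bound |
|---|---|
| .5 | .979 |
| .25 or .75 | .920 |
| .1 or .9 | .799 |
| .05 or .95 | .691 |
| .03 or .97 | .611 |
| .01 or .99 | .449 |

### 4.2 Conclusion

When the curvature in $x$ varies smoothly with $y$, fine detail of the response distribution can be averaged over a wider covariate window than its coarse features. Doing so lowers the leading MSE, and under Condition 6 corrections of this kind achieve the local minimax risk.

The results are asymptotic and concern one covariate and a fixed $p$. The constant $R^*$ is characterized by a Gaussian problem rather than in closed form. The estimator of Theorem 5 needs $\mathcal C$ to be known and is a theoretical construction. Estimator (3) is easy to compute, but we have not examined its finite-sample performance or a data-based choice of $b$ and $\lambda$.

## APPENDIX: PROOF OF THEOREMS

Throughout, $C$ is a constant that may change from line to line, $n$ is large, and $\mathbf X$ is the design. Put $\bar F(y)=\int F(y+s|x)\,\nu_0(ds)$.

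**Lemma 1.** Under Conditions 1–5 there are events $A_n$, determined by $\mathbf X$, with $P(A_n^c)\le C\exp(-N/C)$. On $A_n$,

$$G_l(y)=1(l=0)\bar F(y)+M_l(y)+Z_l(y),$$

where $M_l$ is determined by $\mathbf X$, $E(Z_l|\mathbf X)=0$, and the following hold.

(a) $\sup_y|M_l|\le Ch^2$ and $E\{\exp(N\sup_yZ_l^2/C)\mid\mathbf X\}\le C$.

(b) For any $\eta_n\to0$, the oscillation of $M_l+Z_l$ over $|y-q_0|\le\eta_n$ is $o_P(\delta_n)$.

(c) $M_l(q)=h^2B_{nl}+o_P(h^2)$, and $N\operatorname{cov}\{Z_l(q),Z_{l'}(q)\mid\mathbf X\}\to V_{ll'}$ in probability. The vector $(N^{1/2}Z_l(q))_l$ is asymptotically normal with mean zero and this covariance.

*Proof.* Let $\chi_n$ be uniformly bounded functions with a common bounded support. By Condition 1 and Bernstein's inequality, for each $\eta>0$,

$$P\Big\{\Big|N^{-1}\sum_j\chi_n(t_j)-g_0\int\chi_n\Big|>\eta\Big\}\le2\exp(-N/C_\eta).\tag{A.1}$$

Apply this to the finitely many sums that define the weights. We obtain events $A_n$ on which (2) holds, $|w_{jl}|\le C/N$, and at most $CN$ weights are nonzero, all with $|t_j|\le C$. We also obtain

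$$\max_j|Ng_0w_{jl}-k_l(t_j)|\to0\quad\text{in probability}.\tag{A.2}$$

Condition 3 and (2) give the decomposition, with

$$M_l(y)=\frac{h^2}2\sum_jw_{jl}t_j^2\int c_{X_j}(y+s)\,\nu_l(ds),\qquad Z_l(y)=\int Z_l^\circ(y+s)\,\nu_l(ds),$$

where $Z_l^\circ(y)=\sum_jw_{jl}\{1(Y_j\le y)-F(y|X_j)\}$. The bound on $M_l$ is immediate.

Given $\mathbf X$, symmetrize $Z_l^\circ$ with independent random signs. Given also the $Y_j$, the symmetrized process runs through the partial sums of the signed weights, in the order of the $Y_j$. Lévy's and Hoeffding's inequalities, with $\sum_jw_{jl}^2\le C/N$, complete (a).

Taking $|z-x|=1/2$ in Condition 3 shows that $a$ is uniformly bounded. Thus $F(y|z)\to F_0(y)$ uniformly in $y$ and in $|z-x|\le Ch$. Symmetrization and Doob's inequality bound the conditional second moment of the oscillation of $Z_l^\circ$ on an interval $J$ by

$$C\sum_jw_{jl}^2P(Y_j\in J|X_j).$$

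Because $F_0$ is uniformly continuous, this is $o(1/N)$ uniformly over intervals of length $2\eta_n$. Minkowski's inequality transfers the bound to $Z_l$. The oscillation of $M_l$ is $o(h^2)$ by equicontinuity, using dominated convergence for $l\ge1$ and $h_2\to0$ for $l=0$. This proves (b).

Condition 2 gives $q\to q_0$. The same continuity arguments, with (A.1) and (A.2), give the first two parts of (c). The summands of $N^{1/2}Z_l(q)$ are conditionally independent and uniformly $O(N^{-1/2})$, so Lindeberg's theorem gives the last part. ∎

**Lemma 2.** Assume Conditions 1–5. Let $\hat F$ have the form (6), with any of the $G_l$ in (4), and put $\Delta=\hat F-\bar F$. The solution $\bar q$ of $\bar F(\bar q)=p$ satisfies $\bar q-q=-\{1+o(1)\}S_n/f_*$, and

$$E\{\hat q-\bar q+\Delta(q)1_{A_n}/f_*\}^2=o(\delta_n^2).$$

*Proof.* The function $\bar F$ is nondecreasing and tends uniformly to $F_0$. Its slope exceeds $f_*/2$ on a fixed neighborhood of $q_0$, and is $f_*+o(1)$ on any shrinking one. Hence $\bar q\to q_0$. The first claim follows because $\bar F(q)-\bar F(\bar q)=S_n$.

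Let $\bar\Delta=\sup|\Delta|$. As $\Phi$ is Lipschitz, $\bar\Delta\le C\delta_n+C\sum_l\sup|Z_l|$ on $A_n$. Suppose that $\bar\Delta$ is below a suitable positive constant. Then $\hat F>p$ to the right of $\bar q+2\bar\Delta/f_*$, and $\hat F<p$ to the left of $\bar q-2\bar\Delta/f_*$. Therefore

$$|q^\pm-\bar q|\le2\bar\Delta/f_*.$$

By Lemma 1(a) and Condition 4, the remaining event, together with $A_n^c$, has probability smaller than any power of $1/n$. On it $|\hat q-\bar q|\le2n$. Thus both $\hat q-\bar q$ and $\bar\Delta1_{A_n}$ have fourth moments $O(\delta_n^4)$.

By Lemma 1(b) and the Lipschitz property,

$$\hat F(y)-p=f_*(y-\bar q)+\Delta(q)+o_P(\delta_n)$$

uniformly over $|y-\bar q|\le3\bar\Delta/f_*$. The sign of $\hat F-p$ outside this interval is known, so $q^\pm=\bar q-\Delta(q)/f_*+o_P(\delta_n)$. The fourth moment bounds turn this into convergence in mean square. ∎

The next three lemmas concern Section 3, and Condition 6 is assumed. Let $J_T=D\cap[-T,T]$. Write the least squares line fitted to a function $u$ on $J_T$ as $t\mapsto\int_{J_T}\Lambda(t,s)u(s)\,ds$. The following inequality lets us cut off a perturbation at the edge of $J_T$ without leaving the class.

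**Lemma 3.** For large $T$ and all $t\in D\setminus J_T$, we have $\int_{J_T}|\Lambda(t,s)|s^2\,ds\le t^2$.

*Proof.* Rescale so that $T=1$. By symmetry in the interior case, take $t>1$. The kernel $\Lambda$ is affine in $t$, and $t^2\ge1+2(t-1)$. It therefore suffices to show that

$$\int|\Lambda(1,s)|s^2\,ds<1,\qquad\int|\partial_t\Lambda(t,s)|s^2\,ds<2.$$

On $[-1,1]$ we have $\Lambda=(1+3ts)/2$, and the integrals are $61/81$ and $3/4$. On $[0,1]$ we have $\Lambda=4-6s-6t+12ts$, and they are $137/162$ and $9/8$. By continuity, the strict inequalities persist on $[-\kappa/T,1]$ for large $T$. ∎

Fix such a $T$. Let $\mathcal H$ be the Hilbert space of functions $r(t,y)$, $t\in J_T$, with $\int r(t,y)f_0(y)\,dy=0$ and

$$\|r\|^2=g_0\iint r^2f_0\,dy\,dt<\infty.$$

Let $\mathcal R$ consist of the functions $r(t,y)=t^2c_t'(y)/\{2f_0(y)\}$, where $t\mapsto c_t\in\mathcal C$ is measurable. This set is bounded, convex, and symmetric. It is closed, because convergence of $c'/f_0$ in $L^2(F_0)$ implies uniform convergence of $c$. So it is weakly compact.

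Let $Q$ be the orthogonal projection that subtracts the least squares line in $t$. For $r\in\mathcal R$, put

$$L_r(t,y)=\frac12\int_{J_T}\Lambda(t,s)s^2c_s(y)\,ds,\qquad\ell(r)=L_r(0,q_0).$$

With $\psi_y=1(\cdot\le y)-F_0(y)$, we have $\ell(r)=\langle\Lambda(0,\cdot)\psi_{q_0}/g_0,r\rangle$. Thus $\ell$ is a continuous linear functional.

Let $\xi$ be a Gaussian process on $\mathcal H$ with mean $E\xi(u)=\langle u,r\rangle$ and covariance $\langle u,u'\rangle$. The *window problem* is to estimate $\ell(r)$, $r\in\mathcal R$, from the restriction of $\xi$ to $Q\mathcal H$, under squared error loss.

Consider the elements $k\psi_y/g_0$, where $k$ is a profile supported in $J_T$ with $\int k=0$. They span a dense subspace of $Q\mathcal H$. Call an estimator *simple* if it is a Lipschitz function of finitely many of the variables $\xi(k\psi_y/g_0)$. Let $R_T^*$ be the minimax risk among simple estimators, and put

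$$R_T=\max_{r\in\mathcal R}\frac{\ell(r)^2}{1+\|Qr\|^2},\qquad\tau_T=\frac{p(1-p)\Lambda(0,0)}{g_0}=O(T^{-1}).$$

The maximum is attained, by weak upper semicontinuity. Choose a maximizer $r_*$ with $\ell_*=\ell(r_*)\ge0$, and put $I=\|Qr_*\|^2$.

**Lemma 4.** (a) $R^*\le R_T^*+\tau_T$ and $R\le R_T+\tau_T$.

(b) $R_T^*\ge.8R_T$.

(c) For each $\epsilon>0$, some finitely supported prior on $\mathcal R$ has Bayes risk at least $R_T^*-\epsilon$ in the window problem.

*Proof.* (a) Consider rules with $k_0=\Lambda(0,\cdot)1_{J_T}$ and all profiles supported in $J_T$. We may take $U_l=\xi(k_l\psi_{y_l}/g_0)$. Then $U_0$ has mean $\ell(r)$ and variance $\tau_T$, and it is independent of the other $U_l$. Hence

$$\rho(d)=\tau_T+\sup_{r\in\mathcal R}E\{\ell(r)+\Phi(U_1,\dots,U_m)\}^2.\tag{A.3}$$

This gives the first inequality.

For the second, put $u=\ell_*Qr_*/(1+I)$. If $\ell_*>0$, differentiating the ratio in $R_T$ along the segment from $r_*$ to $r$ gives

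$$\ell(r)-\langle u,r\rangle\le\ell_*/(1+I).$$

If $\ell_*=0$, then $\ell$ vanishes on $\mathcal R$ and the same is true. By symmetry, the bound holds in absolute value. So $\xi(u)$ has maximal risk at most $\ell_*^2/(1+I)^2+\|u\|^2=R_T$. Approximate $-u$ in norm by finite sums $\sum_lk_l\psi_{y_l}/g_0$. As $\mathcal R$ is bounded, (A.3) gives the second inequality.

(b) On the segment $\{sr_*:|s|\le1\}$, the statistic $\xi(Qr_*)\sim\mathrm N(sI,I)$ is sufficient, and the minimax linear risk is $\ell_*^2/(1+I)$. For a bounded normal mean, the minimax linear risk is at most 1.25 times the minimax risk (Donoho, Liu, and MacGibbon 1990).

(c) Simple estimators form a convex set. The risk is convex in the estimator and, for each simple estimator, weakly continuous in $r$. The priors on the compact metrizable space $\mathcal R$ form a compact convex set.

The minimax theorem of K. Fan (1953) permits interchange of maximum and infimum for a function that is concave and continuous in a variable ranging over a compact set, and convex in the other variable. It gives a prior $\pi$ under which every simple estimator has average risk at least $R_T^*$. Simple estimators are dense in $L^2$ of the marginal law of the observations, so the Bayes risk of $\pi$ is at least $R_T^*$.

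Because $\mathcal H$ is separable, its weak and norm Borel sets agree. For any $\eta>0$, there is therefore a measurable map $r\mapsto r'\in\mathcal R$ with finite range such that $\|r-r'\|\le\eta$ outside a set of $\pi$-measure $\eta$. The total variation distance between the laws at $r$ and $r'$ is at most $\|r-r'\|$. Also, $\ell$ is bounded and Lipschitz on $\mathcal R$, and estimators may be restricted to its range. The image of $\pi$ thus has Bayes risk at least $R_T^*-C\eta$. ∎

We now embed the window problem in $\mathcal P_n$. Put $\eta=h\epsilon_n^{1/2}$, so that $h^2=o(\eta)$ and $\eta=o(\epsilon_n)$. Let $F^\eta$ have density $f^\eta=(1-\eta)f_0+\eta e/\int e$ and $p$th quantile $q^\eta$. For $r\in\mathcal R$, let $P_r$ have design density $g$ and

$$F_r(y|z)=F^\eta(y)+h^2H_r\Big(\frac{z-x}h,y\Big),\qquad H_r(t,y)=\{\tfrac12t^2c_t(y)-L_r(t,y)\}1_{J_T}(t).$$

**Lemma 5.** For large $n$, $P_r\in\mathcal P_n$, and its quantile at $x$ is $q^\eta+h^2\{\ell(r)+o(1)\}/f_*$. Moreover, $dP_r/dP_0=1+\zeta_r$, where $\sup|\zeta_r|\to0$ and $nE_0(\zeta_r\zeta_{r'})\to\langle Qr,Qr'\rangle$.

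*Proof.* We have $H_r(t,\pm\infty)=0$ and $|\partial_yH_r|\le Ce$. Thus $\zeta_r=h^2\partial_yH_r/f^\eta=O(h^2/\eta)$, and each $F_r(\cdot|z)$ is a distribution function. At $z=x$, this function and its density are within $C\eta$ of $F_0$ and $f_0$.

For Condition 3, write $H_r=-L_r+t^2\tilde c_t/2$, where $L_r$ is affine in $t$. On $J_T$ we have $\tilde c_t=c_t$, and elsewhere

$$\tilde c_t=t^{-2}\int_{J_T}\Lambda(t,s)s^2c_s\,ds.$$

This belongs to the closed convex symmetric set $\mathcal C$ by Lemma 3.

The quantile solves $F^\eta(y)-p=h^2L_r(0,y)$, which gives its expansion. Finally, $\partial_yH_r=f_0Qr$ on $J_T$, and $nh^5=1$. So

$$nE_0(\zeta_r\zeta_{r'})=\int_{J_T}\int\frac{\partial_yH_r\,\partial_yH_{r'}}{f^\eta}\,dy\,g(x+ht)\,dt.$$

The integrand is bounded by $Ce^2/f_0$, and dominated convergence gives the limit. ∎

*Proof of Theorem 1.* On $A_n$ we have $\Delta(q)=\sum_lM_l(q)+\sum_lZ_l(q)$. By Lemma 1(a) and (c), the first sum times $1_{A_n}$ equals $h^2B_n+o(h^2)$ in $L^2$. The second sum times $1_{A_n}$ has mean zero and variance $\{V+o(1)\}/N$. Substitute these in Lemma 2. ∎

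*Proof of Theorem 2.* Here $k_0=K_1$ and $k_1=K_\lambda-K_1$. The measure $\nu_1$ is the unit mass at zero minus the law with density $W(\cdot/b)/b$. For fixed $\lambda$, (5) and the symmetry of $W$ give $B_{n1}=o(b)$ as $b\to0$, uniformly in $n$. Since $h^2$ and $S_n$ are $O(N^{-1/2})$, the correction changes $N(S_n+h^2B_n)^2$ by $o(b)$.

Put $\varphi=1(Y\le q_0)-\Omega\{(q_0-Y)/b\}$, where $Y\sim F_0$. It vanishes unless $|Y-q_0|\le b$. On that interval $F_0$ has density $f_*+o(1)$ as $b\to0$, by Condition 2. Hence $E\varphi=o(b)$, and

$$\operatorname{cov}\{1(Y\le q_0),\varphi\}=f_*b\gamma_1+o(b),\qquad\operatorname{var}\varphi=f_*b\gamma_2+o(b),$$

where $\gamma_1=\int_0^1(1-\Omega)$ and $\gamma_2=2\int_0^1(1-\Omega)^2$. Note that $2\gamma_1-\gamma_2=\alpha(W)>0$. The correction therefore changes $V$ by

$$\frac{f_*b}{g_0}\Big(2\gamma_1\int k_0k_1+\gamma_2\int k_1^2\Big)+o(b).$$

Rescaling shows that $\int K_\lambda^2=O(1/\lambda)$, because the moment matrix of $K$ on $D/\lambda$ dominates that on $[0,\infty)$. Thus $k_1\to-k_0$ in $L^2$ as $\lambda\to\infty$, and the bracket tends to $-\alpha(W)\int K_1^2$.

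Choose $\lambda$ so that the bracket is below $-(1-\epsilon/2)\alpha(W)\int K_1^2$. Then choose $b_0$ so that the $o(b)$ terms use at most the remaining $\epsilon/2$. Theorem 1 gives the inequality. It also shows that $\operatorname{MSE}(\tilde q)$ has exact order $1/N$, which gives the ratio. ∎

*Proof of Theorem 3.* We begin with the upper bounds. Fix a rule $d$. Any sequence of laws from $\mathcal P_n$ satisfies Conditions 1–3, and $S_n=0$. Pass to a subsequence on which the bounded vector $(B_{nl})_l$ converges. Its limit lies in the closure of the set of mean vectors used to define $\rho(d)$.

By Lemma 1(c), $N^{1/2}\Delta(q)$ converges in law to $U_0+\Phi(U_1,\dots,U_m)$, with this limit as mean vector. Its fourth moments on $A_n$ are bounded. Lemma 2 now gives

$$\limsup n^{4/5}f_*^2\operatorname{MSE}(\hat q_d)\le\rho(d).\tag{A.4}$$

As the sequence was arbitrary, the bound holds for the supremum over $\mathcal P_n$. For a linear rule, $\rho(d)$ is the maximal squared mean plus a constant variance, so Theorem 1 bounds the criterion in (8) by $\rho(d)/f_*^2$ in the limit. Moving sufficiently slowly along minimizing sequences of rules gives the upper bounds in (7) and (8).

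For the lower bound in (7), take the prior of Lemma 4(c), with masses $\pi_i$ at points $r_i$. Let $\mathcal L_{ni}=\prod_j\{1+\zeta_{r_i}(X_j,Y_j)\}$. By Lemma 5, under $P_0$,

$$\log\mathcal L_{ni}=\sum_j\zeta_{r_i}(X_j,Y_j)-\tfrac12\|Qr_i\|^2+o_P(1).$$

By Lindeberg's theorem, the $\mathcal L_{ni}$ converge jointly in law to the likelihood ratios of the window problem. The rescaled targets $\ell_{ni}=f_*\{q(P_{r_i})-q^\eta\}/h^2$ tend to $\ell(r_i)$. The Bayes risk for estimating them is

$$E_0\min_u\sum_i\pi_i\mathcal L_{ni}(u-\ell_{ni})^2.$$

The integrand is a nonnegative continuous function of $(\mathcal L_{ni},\ell_{ni})_i$. By Fatou's lemma, the lower limit is at least the Gaussian Bayes risk. By Lemma 4, this is at least $R_T^*-\epsilon\ge R^*-\tau_T-\epsilon$. Letting $\epsilon\to0$ and $T\to\infty$ proves (7).

The same argument shows that $R^*\ge R_T^*$. Hence $R^*\ge.8R_T\ge.8(R-\tau_T)$, and so $R^*\ge.8R$.

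For the lower bound in (8), use the laws $P_{sr_*}$, $|s|\le1$, which have densities $1+s\zeta_{r_*}$ relative to $P_0$. The Fisher information of the sample is $nE_0\{\zeta_{r_*}^2/(1+s\zeta_{r_*})\}$, and it tends to $I$ uniformly in $s$.

Let $\beta$ and $v$ be the maximal absolute bias and maximal variance of $f_*\check q/h^2$ over $\mathcal P_n$. We may assume that both are finite. The likelihood is a polynomial in $s$ with bounded coefficients, so the Cramér–Rao inequality applies. It bounds the derivative in $s$ of the mean of $f_*\check q/h^2$ by $[\{I+o(1)\}v]^{1/2}$. Integrating over $[-1,1]$ and using Lemma 5,

$$\ell_*+o(1)\le\beta+[\{I+o(1)\}v]^{1/2}\le\{1+I+o(1)\}^{1/2}(\beta^2+v)^{1/2}.$$

Thus $\liminf(\beta^2+v)\ge R_T\ge R-\tau_T$. Let $T\to\infty$. ∎

*Proof of Theorem 4.* (a) Let $k_0$ be the profile of $\tilde q$, and choose $c\in\mathcal C$ with $c(q_0)=\sigma$. As in Lemma 5, both laws

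$$F^\eta(y)\pm\tfrac12(z-x)^2\operatorname{sgn}[k_0\{(z-x)/h\}]\,c(y)$$

belong to $\mathcal P_n$, where $\operatorname{sgn}0=0$. They have the same $S_n$, and $B_n=\pm\sigma\int t^2|k_0|/2$. By Theorem 1, $f_*^2$ times the average of their MSEs is

$$\{1+o(1)\}S_n^2+h^4\{\rho(k_0)+o(1)\}\ge h^4\{R_1+o(1)\}.$$

(b) Suppose that $c^*\in\mathcal C$. Given a linear rule $d$, put

$$\bar k=\sum_lk_l\Psi(y_l,q_0)/\{p(1-p)\}.$$

This is a profile with integral 1. Projecting $\sum_lk_l(t)\psi_{y_l}$ on $\psi_{q_0}$ shows that the variance of the rule is at least $p(1-p)\int\bar k^2/g_0$. The choice $c_t=\operatorname{sgn}\{\bar k(t)\}c^*$ gives mean $\sigma\int t^2|\bar k|/2$. Hence $\rho(d)\ge\rho(\bar k)\ge R_1$.

Suppose now that $c^*\notin\mathcal C$. The set $\mathcal C$ is convex, symmetric, and compact under pointwise convergence. By the separation theorem, there is a finitely supported signed measure $\omega$ with

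$$\gamma:=\frac1\sigma\int c^*\,d\omega>\gamma_0:=\frac1\sigma\sup_{c\in\mathcal C}\Big|\int c\,d\omega\Big|.$$

For $\epsilon\in(0,1)$, choose a classical profile $k$ with $\rho(k)=\beta^2+v\le R_1+\epsilon^2$, where $\beta=\sigma\int t^2|k|/2$. Both $\beta$ and $\int k^2$ are bounded above uniformly in $\epsilon$. Also, $\beta$ is bounded away from zero, because for every $u>0$,

$$1\le\Big(2u\int k^2\Big)^{1/2}+u^{-2}\int t^2|k|.$$

Given $\beta_0>0$, choose $\lambda$ so small that $\sigma\int t^2|K_\lambda|/2\le\beta_0$. Put $\chi=p(1-p)\int k(k-K_\lambda)/g_0$. The classical profile $(1-\epsilon)k+\epsilon K_\lambda$ has risk at least $R_1$, so

$$R_1\le\{(1-\epsilon)\beta+\epsilon\beta_0\}^2+v-2\epsilon\chi+O(\epsilon^2).$$

It follows that $\chi\le-\beta(\beta-\beta_0)+O(\epsilon)$. Here and below, the $O(\cdot)$ constants may depend on $\lambda$ but not on $\epsilon$.

Form the linear rule with $k_0=k$ and, at each atom $y_l$ of $\omega$, the profile $\epsilon\,\omega\{y_l\}(k-K_\lambda)$. Its mean is at most $\beta+\epsilon\gamma_0(\beta+\beta_0)$ in absolute value. Its variance is $v+2\epsilon\gamma\chi+O(\epsilon^2)$. Therefore

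$$R\le R_1+2\epsilon\beta\{\gamma_0(\beta+\beta_0)-\gamma(\beta-\beta_0)\}+O(\epsilon^2).$$

Because $\gamma>\gamma_0$, taking first $\beta_0$ and then $\epsilon$ small gives $R<R_1$. ∎

*Proof of Theorem 5.* Write $\theta=(F_0,g)$. The quantities $q_0$, $f_*$, and $g_0$ are continuous on $\Theta$. For a fixed rule, the normal means and covariances in Section 3.1 are continuous in $\theta$, uniformly over $(c_t)$. So $\rho(d;\theta)$ is continuous, and it depends on $\theta$ only through $(F_0,g_0)$.

For each rational $u$, the union over $d$ of the open sets $\{\theta:\rho(d;\theta)<u\}$ equals a countable subunion. Hence there are rules $d_1,d_2,\dots$ with $\inf_i\rho(d_i;\theta)=R^*(\theta)$ for all $\theta\in\Theta$.

Reserve the first $\lfloor n^{1/2}\rfloor$ observations. From those with $|X_j-x|\le n^{-1/4}$, form the empirical distribution function $\check F$ of the responses and the histogram estimate $\check g$ of $g_0$. From a countable dense subset of $\Theta$, choose the first $\hat\theta$ that minimizes $\sup|\check F-F_0|+|\check g-g_0|$ to within $1/n$. For a fixed integer $i_0$, choose $i\le i_0$ to minimize $\rho(d_i;\hat\theta)$. Apply $d_i$ to the other observations, and call the result $\hat q^{[i_0]}$.

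Take any $\theta_n\to\theta$ in $\Theta$ and any laws in $\mathcal P_n(\theta_n)$. They satisfy Conditions 1–3 with limit $\theta$. The pilot window contains of order $n^{1/4}$ points, so $\check F$ and $\check g$ are consistent. Thus $\rho(d_i;\hat\theta)\to\rho(d_i;\theta)$ in probability for each $i$.

The proof of (A.4) uses only Conditions 1–3 and the fact that the sample size times $h^5$ tends to 1. By independence of the two parts of the sample,

$$\limsup n^{4/5}\operatorname{MSE}(\hat q^{[i_0]})\le\min_{i\le i_0}\rho(d_i;\theta)/f_*(\theta)^2.$$

By compactness and continuity, for all $n$ beyond some $n(i_0)$,

$$\sup_{\theta\in\Theta}\sup_{\mathcal P_n(\theta)}\Big\{n^{4/5}\operatorname{MSE}(\hat q^{[i_0]})-\min_{i\le i_0}\frac{\rho(d_i;\theta)}{f_*(\theta)^2}\Big\}\le\frac1{i_0}.$$

Let $i_0$ tend to infinity so slowly that $n\ge n(i_0)$. This gives the required upper limit for every $\theta$, and (7) gives the lower limit. ∎
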